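# SEMIDEFINITE PROGRAMMING PROBLEMS WITH ARROW BLOCKS: EXACT FEASIBILITY AND IMMOBILE INDICES IN QUASI-POLYNOMIALLY MANY ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

Regularisation of a semidefinite programming (SDP) problem requires exact feasibility tests. We consider linear SDP problems with integer data whose constraint matrix consists of $m$ arrow blocks. This class contains second-order cone programming and all problems with blocks of order two. We prove that feasibility can be decided, without any constraint qualification, in $(n+p+\log L)^{O(\log(m+1))}$ exact arithmetic operations and comparisons, each counted at unit cost. Here $n$ is the number of variables, $p$ is the matrix order and $L$ bounds the bit length of the coefficients. Within the same bound we test the Slater condition, find the dimension of the subspace of immobile indices in each block, and compare the optimal value with a given rational number. It follows that, in the Turing model, exact second-order cone feasibility is equivalent under quasi-polynomial-time reductions to PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer.

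***Keywords:*** semidefinite programming; second-order cone programming; exact feasibility; immobile indices; regularisation; PosSLP; quasi-polynomial algorithm.

## Introduction

We study the cost of deciding feasibility of linear SDP problems that need not satisfy any constraint qualification (CQ).

Kostyukova and Tchemisova [1] showed how to regularise an SDP problem by means of its *immobile indices*, the vectors $t$ such that $t^\top\mathcal A(x)t=0$ for every feasible $x$. Their procedure is finite, but each step requires the exact solution of an auxiliary semi-infinite problem. Explicit strong duals, known for SDP [1; 2] and for second-order cone programming (SOCP) [3], avoid these steps, but must themselves be solved exactly. Both approaches therefore depend on the cost of an exact feasibility test.

The algorithm of Porkolab and Khachiyan [4] takes $p^{O(\min\{n,p^2\})}$ arithmetic operations. Methods for systems with few quadratic constraints [5] are exponential in the number of constraints. The bounds for ellipsoid and interior-point methods are polynomial in the number of digits required, and that number can be exponential. To our knowledge, no subexponential worst-case bound has been published for exact SOCP, even if arithmetic operations have unit cost. Recent results place SDP feasibility in the counting hierarchy [6] and decide it in expected polynomial time for randomly perturbed data [7].

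Two sources of difficulty are known, and both occur with blocks of order two. Tarasov and Vyalyi [8] reduced the problem PosSLP [9] to exact feasibility. Bodirsky, Loho and Skomra [10] did the same for simple stochastic games.

The main aim of this paper is to prove that, for problems with arrow blocks and integer data:

1) exact feasibility can be decided in quasi-polynomially many unit-cost arithmetic operations (theorem 2);

2) the same is true for the Slater condition, for the dimensions of the subspaces of immobile indices, and for comparison of the optimal value with a rational number (theorem 3);

3) in the Turing model, exact feasibility is equivalent to PosSLP up to quasi-polynomial time (corollary 1).

We attach two positive weights to each block. A Newton procedure examines a neighbourhood of given weights. It either solves the problem or names one weight that is not the most underestimated one. A combinatorial search then finds the correct orders of magnitude from this information alone (theorem 1).

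The closest earlier work on the search is the quasi-polynomial algorithms for parity games [11], for mean-payoff and stochastic games [12], and for contractions in the maximum norm [13]. We borrow from [11; 12] the idea of a recursion on the number of coordinates close to a maximum. The algorithms in [12; 13] evaluate a nonexpansive map, and no such map is available here. The centrepoint method [14] uses few queries but has no comparable time bound. Our search uses multiplicative weights [15]. The Newton procedure draws on self-concordance [16] and on the long steps of Vavasis and Ye [17].

## SDP problems with arrow blocks: problem statement and basic definitions

Consider the problem

$$\min_{x\in\mathbb R^n} c^\top x,\ \text{ s. t. }\ \mathcal A(x):=\operatorname{diag}\big(\mathcal A_1(x),\dots,\mathcal A_m(x)\big)\succeq0,\qquad \mathcal A_i(x)=\begin{pmatrix}f_i(x)I&z_i(x)\\ z_i(x)^\top&g_i(x)\end{pmatrix}.\tag{1}$$

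Here $f_i,g_i$ are affine scalar functions and $z_i$ is an affine vector function. All coefficients are integers of bit length at most $L\ge2$. Let $p$ be the order of $\mathcal A(x)$ and $X$ the feasible set. The $i$th constraint means that

$$f_i\ge0,\qquad g_i\ge0,\qquad f_ig_i\ge\|z_i\|^2.$$

Thus (1) covers linear constraints, arbitrary blocks of order two, convex quadratic constraints $\|z_i\|^2\le g_i$ and second-order cone constraints $\|z_i\|\le f_i$.

For $X\ne\varnothing$, the subspace of immobile indices [1] is

$$R_{im}=R_1\oplus\dots\oplus R_m,\qquad R_i:=\bigcap_{x\in X}\ker\mathcal A_i(x).$$

An *operation* is an exact addition, subtraction, multiplication, division or comparison of rational numbers. The bound $L$ is part of the input. Fix an integer accuracy parameter $b\ge1$ and put

$$N:=n+p+\lceil\log L\rceil+b.$$

The symbol $\log$ denotes the binary logarithm and $\|\cdot\|$ the Euclidean norm. Products and quotients of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones.

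We call a quantity *controlled* if its absolute value is at most $2^{2^{N^C}}$ for an absolute constant $C$. Sums and products of polynomially many such quantities are controlled. Whenever we *choose* a large or small parameter, we take a power of two that is controlled together with its reciprocal. Repeated squaring computes it in $N^{O(1)}$ operations.

The following fact is a consequence of quantifier elimination [18, theorem 14.16] and the Cauchy bound on the roots of a polynomial.

**Proposition 1.** *Let $E\subset\mathbb R$ be defined by a formula with at most two blocks of quantifiers and $\nu\ge1$ quantified variables. Suppose that its polynomials have degree at most five and integer coefficients of bit length at most $\tau$. Then every non-zero boundary point $e$ of $E$ satisfies $|\log|e||\le\tau\,2^{O(\nu^2)}$.*

## A regular auxiliary problem

By proposition 1, we can choose $R\ge m$, independently of $b$, such that a non-empty $X$ contains a point with $\|x\|^2+\|f(x)\|^2\le R^2$, where $f=(f_1,\dots,f_m)$. Next choose $\gamma\in(0,1]$ such that, for all $x$,

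$$\|x\|\le3R,\ \ \mathcal A(x)+\gamma I\succeq0\quad\Longrightarrow\quad\exists\,x'\in X:\ \|x-x'\|<2^{-2^b}.\tag{2}$$

By compactness, (2) holds for all sufficiently small $\gamma$, whether or not $X$ is empty. Proposition 1, applied to the interval of such $\gamma$, shows that $1/\gamma$ can be controlled. Put $\varepsilon:=(\gamma/4R)^2$.

Introduce positive weights $q=(w,y)\in\mathbb R^{2m}$, write $\xi=(x,q)$, and define

$$\mathcal L(\xi):=\varepsilon\big(\|x\|^2+\|w\|^2\big)+\|w-f(x)\|^2+\sum_{i=1}^m\Big(y_i\psi_i-\frac{y_i^2}4\Big),\qquad \psi_i:=\frac{\|z_i(x)\|^2}{w_i}-g_i(x),$$

$$\Psi(\xi):=\big(\nabla_x\mathcal L,\ \ \nabla_w\mathcal L-\varepsilon/w,\ \ -\nabla_y\mathcal L-\varepsilon/y\big).$$

The function $\mathcal L$ is convex in $(x,w)$ and concave in $y$. The map $\Psi$ is rational. Denote its Jacobian by $J_\xi$ and the linear parts of $f$ and $z_i$ by $F$ and $Z_i$. For a direction $h=(h_x,h_w,h_y)$, put

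$$\tau_i:=y_i/w_i,\qquad \nu_i:=z_i(x)/w_i,\qquad \zeta_i(h):=Z_ih_x-\nu_ih_{w,i}.$$

In $\langle h,J_\xi h\rangle$ the mixed derivatives involving $y$ cancel, and we obtain

$$\|h\|_\xi^2:=\langle h,J_\xi h\rangle=Q(h)+2\sum_{i=1}^m\tau_i\|\zeta_i(h)\|^2+\varepsilon\|h_q/q\|^2,\tag{3}$$

where $Q(h)=2\varepsilon\|h_x\|^2+2\varepsilon\|h_w\|^2+2\|h_w-Fh_x\|^2+\|h_y\|^2/2\ge\varepsilon\|h\|^2$. Hence

$$\langle\Psi(\xi')-\Psi(\xi),\,\xi'-\xi\rangle\ge\varepsilon\|\xi'-\xi\|^2.\tag{4}$$

**Lemma 1.** *The map $\Psi$ has a unique zero $\xi^*=(x^*,q^*)$ with $q^*>0$. The components of $q^*$ and $1/q^*$ are controlled. If $X\ne\varnothing$, then $\|x^*\|\le2R$ and $\mathcal A(x^*)+\frac\gamma2I\succeq0$.*

P r o o f. The zeros of $\Psi$ are the stationary points of $\mathcal L+\varepsilon\sum_i(\ln y_i-\ln w_i)$. For fixed $(x,w)$, this function has a unique maximiser $y>0$, which depends smoothly on $(x,w)$. The maximum is at least the value at $y=\mathbf 1$, so it tends to infinity if $\|(x,w)\|\to\infty$ or some $w_i\to0$. It therefore has a minimiser, which gives a zero of $\Psi$. Uniqueness follows from (4).

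If the reciprocals of the weights are introduced as variables, the system $\Psi=0$ has degree at most five. Proposition 1 now bounds $q^*$ and $1/q^*$.

Put

$$P(x,w):=\max_{y\ge0}\mathcal L=\varepsilon\big(\|x\|^2+\|w\|^2\big)+\|w-f(x)\|^2+\sum_i\max\{\psi_i,0\}^2.$$

The gradient inequalities at $\xi^*$ give, for all $x$, $w>0$ and $y\ge0$,

$$\mathcal L(x^*,w^*,y)-m\varepsilon\le\mathcal L(\xi^*)\le\mathcal L(x,w,y^*)+m\varepsilon.$$

Thus $P(x^*,w^*)\le\inf P+2m\varepsilon$. If $X\neq\varnothing$, take the point $x$ from the definition of $R$ and let $w$ decrease to $f(x)$. This shows that $\inf P\le\varepsilon R^2$. Consequently, $P(x^*,w^*)\le4\varepsilon R^2=\gamma^2/4$. It follows that $\|x^*\|\le2R$ and

$$f_i(x^*)+\gamma/2\ge w_i^*,\qquad g_i(x^*)+\gamma/2\ge\|z_i(x^*)\|^2/w_i^*.$$

The lemma is proved.

Choose $\theta\in(0,1]$ so that changing $x$ by at most $\theta$ changes $\mathcal A(x)$ by at most $\gamma/2$ in the spectral norm. A point $\tilde x$ with $\|\tilde x-x^*\|\le\theta$ will be called *decisive*. By lemma 1 and (2), for every decisive point,

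$$X\ne\varnothing\quad\Longleftrightarrow\quad\|\tilde x\|\le3R\ \text{ and }\ \mathcal A(\tilde x)+\gamma I\succeq0.\tag{5}$$

It remains to find such a point.

## A local procedure based on Newton's method

Fix a rational vector $q^0>0$ such that $q^0$ and $1/q^0$ are controlled. For fixed weights, the equation $\nabla_x\mathcal L=0$ is linear in $x$, with a matrix $\succeq2\varepsilon I$. Let $x^0$ be its solution at $q^0$, and put $\xi^0=(x^0,q^0)$. Define

$$D:=\operatorname{diag}\big(0,(q^0)^{-2}\big),\qquad |h|:=\langle h,Dh\rangle^{1/2}=\|h_q/q^0\|.$$

This seminorm measures only the relative change of the weights. In particular, the next lemma places no restriction on the change of $x$.

**Lemma 2.** *There is an absolute integer constant $\kappa\ge1$ with the following property. If $|\xi-\xi^0|\le\frac12$, $|\xi'-\xi^0|\le\frac12$ and $h=\xi'-\xi$, then for every $v$*

$$|\langle v,\Psi(\xi')-\Psi(\xi)-J_\xi h\rangle|\le\kappa\big(|h|\,\|h\|_\xi\|v\|_\xi+|v|\,\|h\|_\xi^2\big),\tag{6}$$

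$$\|v\|_{\xi'}\le\kappa\big(\|v\|_\xi+|v|\,\|h\|_\xi\big).\tag{7}$$

P r o o f. Primes denote quantities evaluated at $\xi'$. Since $\zeta_i(h)=z_i'-\nu_iw_i'$, we have

$$y_i'\frac{\|z_i'\|^2}{w_i'}=y_i'\big(2\nu_i^\top z_i'-\|\nu_i\|^2w_i'\big)+\tau_i'\|\zeta_i(h)\|^2.$$

Hence $\mathcal L(\xi')$ is a quadratic polynomial in $\xi'$ plus $\sum_i(\tau_i'-\tau_i)\|\zeta_i(h)\|^2$. The gradient and the Hessian of the last sum vanish at $\xi$. The inner product in (6) therefore equals

$$2\sum_i(\tau_i'-\tau_i)\,\zeta_i(h)^\top\zeta_i(v)-\sum_i\tau_i'\|\zeta_i(h)\|^2\Big(\frac{v_{w,i}}{w_i'}+\frac{v_{y,i}}{y_i'}\Big)-\varepsilon\sum_j\frac{h_{q,j}^2}{q_j^2}\,\frac{v_{q,j}}{q_j'}.$$

Both $q$ and $q'$ lie between $q^0/2$ and $3q^0/2$. Thus $\tau_i'\le9\tau_i$, $|\tau_i'-\tau_i|=O(|h|)\tau_i$ and $|v_{q,j}|/q_j'\le2|v|$. Now (6) follows from (3) and the Cauchy–Schwarz inequality.

Inequality (7) follows from the same bounds and the identity $\zeta_i'(v)=\zeta_i(v)-\zeta_i(h)v_{w,i}/w_i'$. The lemma is proved.

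For $t>0$, put $\Psi_t(\xi):=\Psi(\xi)+tD(\xi-\xi^0)$. This map also satisfies (4). It has a unique zero $\xi(t)$, by the argument of lemma 1 with a convex quadratic in $w$ added and a convex quadratic in $y$ subtracted. By (4), $\|\xi(t)-\xi^0\|\le\|\Psi(\xi^0)\|/\varepsilon$, which is controlled.

Write $\vartheta(t):=|\xi(t)-\xi^0|$. For $t'<t$ and $h=\xi(t')-\xi(t)$, inequality (4) gives

$$t'|h|^2\le(t-t')\langle\xi(t)-\xi^0,Dh\rangle.$$

Therefore

$$\vartheta(t')\ge\vartheta(t),\qquad\vartheta(t/2)\le2\vartheta(t).\tag{8}$$

Fix the constants $c_0:=1/(12\kappa^2)$ and $r:=c_0/10$, and define

$$e_t(\xi):=\Big(|\xi(t)-\xi|^2+t^{-1}\|\xi(t)-\xi\|_\xi^2\Big)^{1/2}.$$

**Lemma 3** [quadratic convergence]. *Let $\vartheta(t)\le r$ and $e_t(\xi)\le c_0$. Then the $j$th Newton iterate for $\Psi_t=0$, started at $\xi$, has positive weights and satisfies $e_t\le2^{-2^j}$.*

P r o o f. Let $\xi^+$ be the first iterate. Put $e=e_t(\xi)$, $h=\xi(t)-\xi$, $v=\xi^+-\xi(t)$ and $\bar e=(|v|^2+\|v\|_\xi^2/t)^{1/2}$. Then

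$$(J_\xi+tD)v=\Psi(\xi(t))-\Psi(\xi)-J_\xi h.$$

Taking the inner product with $v$ and using (6), we get $t\bar e^2\le2\kappa te^2\bar e$. So $\bar e\le2\kappa e^2$, and in particular $|\xi^+-\xi^0|\le1/2$. By (7),

$$\|v\|_{\xi^+}\le\kappa\sqrt t\,\bar e\,(1+e+\bar e)\le2\kappa\sqrt t\,\bar e.$$

Thus $e_t(\xi^+)\le3\kappa\bar e\le6\kappa^2e^2$. Since $6\kappa^2c_0=1/2$, induction gives the assertion. The lemma is proved.

The next lemma shows that $t$ can be reduced by a large factor, except near at most $2m$ values.

**Lemma 4** [long steps]. *Let $\vartheta(\hat t)\le r$. There are positive numbers $\sigma_1,\dots,\sigma_{2m}$ such that, for $\hat t\le t'\le t$, the inequality $e_{t'}(\xi(t))\le c_0/2$ holds in each of the following cases:*

*1) $t'\ge t/2$;*

*2) $t'\ge t\Lambda^{-1/4}$, where $\Lambda\ge C_1m^2$ and the interval $(t/\Lambda,t\Lambda)$ contains no $\sigma_j$.*

*Here $C_1>1$ is an absolute constant.*

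P r o o f. Take two points of the path with parameters in $[\hat t,t]$. Let $h$ be their difference and $\Delta\Psi$ the difference of the values of $\Psi$. By (8), $|h|\le2r$ and $|\langle v,\Delta\Psi\rangle|\le2rt|v|$ for all $v$. Inequality (6) with $v=h$ gives $\|h\|_\xi^2\le2\langle h,\Delta\Psi\rangle$, where $\xi$ is either of the two points. Hence

$$\|h\|_\xi^2\le8r^2t.\tag{9}$$

In case 1, we obtain $e_{t'}(\xi(t))^2\le20r^2<c_0^2/4$.

Consider case 2. Inequalities (6) and (7) are invariant under rescaling the weight coordinates, so we use coordinates in which $q^0=\mathbf 1$. Put $\hat\xi=\xi(\hat t)$, $J=J_{\hat\xi}$ and $\|\cdot\|_*=\|\cdot\|_{\hat\xi}$. Let $\sigma_j$ be the singular values of the nonsingular matrix

$$S:=J_{qq}-J_{qx}J_{xx}^{-1}J_{xq}.$$

Write $Su_j=\sigma_ju_j'$, where $(u_j)$ and $(u_j')$ are orthonormal bases.

Let $h$ be either $\xi(t)-\hat\xi$ or $\xi(t')-\hat\xi$. By (6), (9) and the choice of $r$,

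$$|\langle v,Jh\rangle|\le t|v|+\tfrac14\|h\|_*\|v\|_*\quad\text{for all }v.\tag{10}$$

First take $v$ with $v_q=u_j'$ and $(J^\top v)_x=0$. Then $J^\top v=(0,\sigma_ju_j)$ and $\|v\|_*^2\le\sigma_j$. From (9) and (10),

$$\sigma_j|u_j^\top h_q|\le t+\sqrt{t\sigma_j}.$$

Write $h_q=h^++h^-$, where $h^+$ is the orthogonal projection onto the span of those $u_j$ for which $\sigma_j\ge t\Lambda$. Then

$$\|h^+\|\le3\sqrt{m/\Lambda},\qquad\|h^-\|\le1,\qquad\|Sh^-\|\le t/\Lambda.$$

Let $\ell$ satisfy $\ell_q=h^-$ and $(J\ell)_x=0$. Then $J\ell=(0,Sh^-)$ and $\|\ell\|_*^2\le t/\Lambda$. Now apply (10) to $v=h-\ell$, for which $v_q=h^+$:

$$\|v\|_*^2=\langle v,Jh\rangle-\langle h^+,Sh^-\rangle\le2t\|h^+\|+\tfrac14\big(\|v\|_*+\|\ell\|_*\big)\|v\|_*.$$

It follows that $\|v\|_*^2$, and hence $\|h\|_*^2$, is $O(t\sqrt{m/\Lambda})$. This holds for both choices of $h$. By the triangle inequality and (7), $\|\xi(t')-\xi(t)\|_{\xi(t)}^2=O(t\sqrt{m/\Lambda})$. Thus

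$$e_{t'}(\xi(t))^2\le4r^2+O\big(m^{1/2}\Lambda^{-1/4}\big)\le20r^2$$

if $C_1$ is large enough. The lemma is proved.

We now describe the local procedure. Its parameters are chosen in the following order.

First choose $t_{\min}\le\frac12\varepsilon\theta\min_jq_j^0$. By (4), $\vartheta(t_{\min})\le r$ implies $\|\xi(t_{\min})-\xi^*\|\le\theta/2$.

Next choose $\delta\le\min\{\theta/2,\ (r/20)\min_jq_j^0\}$ with the following property. If $\vartheta(t)\le r$, then moving $\xi(t)$ by at most $\delta$ changes $e_{t'}$ by at most $c_0/2$ for every $t'\ge t_{\min}$, and changes $\langle q/q^0-\mathbf 1,\ q^*/q^0-\mathbf 1\rangle$ by at most $r^2/80$. This is possible because the last function and the functions $e_{t'}^2$ have uniformly controlled gradients near these points.

Finally, choose $t_0>t_{\min}$ such that $\|\xi(t_0)-\xi^0\|\le\delta$. To see that this is possible, put $\Gamma=\|q^0\Psi_q(\xi^0)\|$ and $h=\xi(t)-\xi^0$. Since $\Psi_x(\xi^0)=0$, inequality (4) gives $\varepsilon\|h\|^2+t|h|^2\le\Gamma|h|$. Hence $\varepsilon\|h\|^2\le\Gamma^2/t$.

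*Initial step.* Set $t:=t_0$ and $\tilde\xi:=\xi^0$.

*General step.* If $t=t_{\min}$, return $\tilde x$. Otherwise, if $|\tilde\xi-\xi^0|\ge0.3r$, return $\omega:=\tilde q/q^0-\mathbf 1$.

If neither condition holds, try all values $t'=t\,2^{-2^j}\ge t_{\min}$, $j=0,1,\dots$. For each of them, perform a fixed number $N^{O(1)}$ of Newton iterations for $\Psi_{t'}=0$, starting at $\tilde\xi$. Accept the trial if the weights stay positive and the last iterate $\xi'$ satisfies

$$\|\Psi_{t'}(\xi')\|\le\varepsilon\delta,\qquad|\xi'-\xi^0|\le0.9r.$$

Replace $(t,\tilde\xi)$ by the accepted pair with the smallest $t'$, and repeat the general step.

**Lemma 5.** *Put $\rho:=r^2/20$. In $N^{O(1)}$ operations, the local procedure returns either a decisive point or a vector $\omega$ such that*

$$\|\omega\|\le1,\qquad\langle\omega,\ q^*/q^0-\mathbf 1\rangle\ge\rho.\tag{11}$$

P r o o f. By (4) and the acceptance test, we always have $\|\tilde\xi-\xi(t)\|\le\delta$ and $\vartheta(t)\le r$. Hence a point returned at $t=t_{\min}$ is decisive.

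Suppose that $\omega$ is returned, and put $\bar\omega=q(t)/q^0-\mathbf 1$. Then $\|\bar\omega\|\ge r/4$. Applying (4) to $\xi^*$ and $\xi(t)$, we get

$$\langle\bar\omega,\ q^*/q^0-\mathbf 1\rangle\ge\|\bar\omega\|^2\ge r^2/16.$$

The choice of $\delta$ now gives (11).

It remains to count the steps. Let $\hat t$ be the smallest power of two in $[t_{\min},t_0]$ with $\vartheta(\hat t)\le0.8r$. By (8), either $\hat t=t_{\min}$ or $\vartheta(\hat t)>0.4r$. So the procedure stops as soon as $t\le\hat t$.

While $t>\hat t$, every trial covered by lemma 4 starts with $e_{t'}\le c_0$. The Euclidean error of an iterate is at most $\sqrt{t_0/\varepsilon}\,e_{t'}$, and the derivatives of $\Psi_{t'}$ near $\xi(t')$ are controlled. By lemma 3, such a trial is accepted after $N^{O(1)}$ iterations.

Mark the points $\log\sigma_j$ and $\log\hat t$ on the real line, and let $\lambda$ be the distance from $\log t$ to the nearest mark. Each step decreases $\log t$ by at least 1. If $\lambda\ge\log(16C_1m^2)$, it decreases $\log t$ by at least $\lambda/8$. Thus, outside short intervals around the marks, the distance from the last mark grows geometrically or the distance to the next mark shrinks geometrically. The number of steps is

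$$O\big(m\log(m+1)+m\log\log(2t_0/t_{\min})\big)=N^{O(1)}.$$

Each step takes $N^{O(1)}$ operations. The lemma is proved.

We now turn (11) into information about a single coordinate. Define the unknown integer vector

$$a=(a_0,\dots,a_{2m}),\qquad a_0:=0,\quad a_j:=\lfloor\log q_j^*\rfloor.\tag{12}$$

By lemma 1, $\|a\|_\infty\le2^{N^{O(1)}}$.

**Lemma 6.** *Let $s\in\mathbb Z^{2m+1}$ be given in binary, with $\|s\|_\infty\le2^{N^{O(1)}}$. In $N^{O(1)}$ operations one can find either a decisive point or an index $j$ such that $a_j-s_j<\max_l(a_l-s_l)$.*

P r o o f. For $j\ge1$, put $\bar q_j=2^{s_j-s_0}$ and $\mu_j=q_j^*/\bar q_j$. Write $\mu=(\mu_1,\dots,\mu_{2m})$, $\mu_0=1$ and $M=\max_{j\ge0}\mu_j$. Since $\lfloor\log\mu_j\rfloor=a_j-s_j+s_0$, it suffices to find $j$ with $\mu_j\le M/2$.

Let $K=8m$ and $\mathcal B=[1/K,K]^{2m}$. We use the projected gradient scheme [19], starting at $\chi^1=\mathbf 1$. At iteration $l$, run the local procedure with $q^0=\bar q\chi^l$. Unless it returns a decisive point, put $G^l=\omega/\chi^l$. Then

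$$\|G^l\|\le K,\qquad\langle G^l,\mu-\chi^l\rangle\ge\rho.$$

Let $\chi^{l+1}$ be the projection of $\chi^l+\rho K^{-2}G^l$ onto $\mathcal B$. Perform $T=\lfloor2mK^4/\rho^2\rfloor+1$ iterations. For every $\chi\in\mathcal B$, telescoping the squared distances $\|\chi^l-\chi\|^2$ gives

$$\sum_l\langle G^l,\chi-\chi^l\rangle\le mK^4/\rho+\rho T/2<\rho T.$$

Thus $G=\sum_lG^l$ satisfies $\langle G,\mu\rangle>\max_{\chi\in\mathcal B}\langle G,\chi\rangle$. Let $G_+$ and $G_-$ be the sums of the absolute values of its positive and its negative components. Then

$$KG_+-G_-/K<MG_+-\sum_{j:\,G_j<0}|G_j|\mu_j.$$

If $G_-\le KG_+$, this implies $M>K-1>2$, and we return $j=0$. Otherwise we return the index $j$ of the most negative component. In that case $|G_j|\ge G_-/(2m)$ and $|G_j|\mu_j<(M+1)G_-/K$, so $\mu_j<M/2$. The lemma is proved.

## A search procedure for the orders of magnitude

This section does not depend on problem (1). Let $a\in\mathbb Z^d$ be an unknown vector with $\|a\|_\infty\le\Delta$, where the integers $d,\Delta\ge2$ are given. For $v\in\mathbb Z^d$, put

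$$\operatorname{rk}_j(v):=|\{l:\ v_l>v_j\}|.$$

A *$k$-oracle* is a procedure that, given $s\in\mathbb Z^d$, either announces success or returns an index $j$ with $\operatorname{rk}_j(a-s)\ge k$. Success ends the whole computation. Lemma 6 provides a 1-oracle.

**Theorem 1.** *There is a deterministic procedure that makes any 1-oracle announce success, using $(d\log\Delta)^{O(\log d)}$ calls and bit operations. All its queries satisfy $\|s\|_\infty\le d^{O(1)}\Delta$.*

We shall construct a $k'$-oracle from a $k$-oracle, where $k':=k+\lfloor k/5\rfloor+1$. Fix a query $s$ to the $k'$-oracle and put

$$M:=2(\Delta+\|s\|_\infty),\qquad\eta:=1/(10d^4).$$

A *guess* is an unordered pair $\{(j,\alpha),(l,\beta)\}$, where $j\ne l$ are indices and $\alpha,\beta\in\{0,\dots,M\}$. For $u\in\mathbb Z_+^d$, the *heights* of $j$ and $l$ in this guess are $\alpha-u_j$ and $\beta-u_l$. Among the guesses containing $j$, define

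$$A_j(u):=\{\alpha-u_j\ge\max(\beta-u_l,0)\},\qquad B_j(u):=\{\beta-u_l>\alpha-u_j\ge0\}.$$

We also include one *empty guess*, which contains no index.

Suppose that the $k$-oracle, called at $s+u$, returns $j$. We then give each guess a *score*: $1$ if it lies in $B_j(u)$, $-4$ if it lies in $A_j(u)$, and $0$ otherwise.

**Lemma 7.** *If $\operatorname{rk}_i(a-s)<k'$, then there is a set $\mathcal G_i$ of at most $d^2/2$ guesses whose total score is non-negative at every such call. This total is at least 1 whenever the answer is $i$ and $u_i=0$.*

P r o o f. Put $\alpha_l=(a-s)_l-(a-s)_i$ and $V=\{i\}\cup\{l:\alpha_l>0\}$. Then $|V|\le k'$ and $0\le\alpha_l\le M$ for $l\in V$. Let $\mathcal G_i$ consist of the guesses $\{(j,\alpha_j),(l,\alpha_l)\}$ with distinct $j,l\in V$.

Let the answer be $j$. If $j\notin V$ or $\alpha_j<u_j$, all these guesses score zero. Otherwise at least $k$ indices $l$ satisfy $\alpha_l-u_l>\alpha_j-u_j\ge0$, and all of them belong to $V$. So at least $k$ guesses of $\mathcal G_i$ lie in $B_j(u)$, and at most $k'-1-k=\lfloor k/5\rfloor$ lie in $A_j(u)$. The total score is at least $k-4\lfloor k/5\rfloor\ge1$. This case applies when $j=i$ and $u_i=0$. The lemma is proved.

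**Lemma 8.** *For every probability distribution $\pi$ on the guesses, there is $u\in\{0,\dots,M\}^d$ such that*

$$\pi(B_j(u))\le9d\eta\ \text{ for all }j,\qquad\pi(B_j(u))-4\pi(A_j(u))\le-\eta\ \text{ if }u_j>0.\tag{13}$$

*It can be found by at most $2d+1$ minimisations over $\{0,\dots,M\}^d$ of functions of the form*

$$\Phi_\lambda(u):=\mathbb E_\pi\max\{\alpha-u_j,\ \beta-u_l,\ 0\}+\lambda^\top u,\qquad\lambda>0,$$

*where the empty guess contributes zero.*

P r o o f. Truncating the components of $u$ at $M$ does not increase $\Phi_\lambda$. Hence a minimiser $u$ over the box is also a minimiser over $\mathbb Z_+^d$. Let $H(u)$ be the set of guesses with at least one positive height. Comparing $u$ with the vector obtained by decreasing $u_j$ by one, and with $u+\mathbf 1$, we get

$$\pi(A_j(u))\ge\lambda_j\ \text{ if }u_j>0,\qquad\pi(H(u))\le\sum_j\lambda_j.\tag{14}$$

Let $H_j(u)$ consist of the guesses in $H(u)$ that contain $j$ with non-negative height. Then $B_j(u)\subset H_j(u)$, and $H_j(u)$ can only grow when $u$ decreases. Each guess contains at most two indices, so

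$$\sum_j\pi(H_j(u))\le2\sum_j\lambda_j.\tag{15}$$

A maximum of non-increasing functions of single coordinates is submodular. Thus $\Phi_\lambda$ is submodular. Suppose that $u$ minimises $\Phi_\lambda$ and $u'$ minimises $\Phi_{\lambda'}$, where $\lambda'\ge\lambda$. With $\wedge$ and $\vee$ denoting the componentwise minimum and maximum,

$$\Phi_\lambda(u\wedge u')\le\Phi_\lambda(u')+\Phi_\lambda(u)-\Phi_\lambda(u\vee u')\le\Phi_\lambda(u').$$

Adding $(\lambda'-\lambda)^\top(u\wedge u')\le(\lambda'-\lambda)^\top u'$ shows that $u\wedge u'$ also minimises $\Phi_{\lambda'}$.

Start with $\lambda=\eta\mathbf 1$ and a minimiser $u$. While some $j$ has $\pi(H_j(u))>3\lambda_j$, increase this $\lambda_j$ by $\eta$, compute a new minimiser $u'$, and replace $u$ by $u\wedge u'$.

Since $u$ never increases, the inequalities $3(\lambda_j-\eta)\le\pi(H_j(u))$ hold throughout. Summing them and using (15), we obtain $\sum_j\lambda_j\le3d\eta$. So there are at most $2d$ increases. At termination, $\pi(B_j(u))\le3\lambda_j$ for every $j$. Together with (14) and $\lambda_j\ge\eta$, this gives (13). The lemma is proved.

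P r o o f of theorem 1. Let $W$ be the number of guesses, and put $\sigma:=\eta/64$ and $T:=256\lceil\log W\rceil/\eta^2$. The $k'$-oracle works as follows.

*Step #0.* Give every guess the weight 1.

*Step #$l$, $1\le l\le T$.* Normalise the weights to a distribution $\pi$, find $u$ by lemma 8, and call the $k$-oracle at $s+u$. Unless it announces success, multiply each weight by $1+\sigma\varphi$, where $\varphi$ is the score of the guess. If the answer $j$ has $u_j=0$, record a vote for $j$.

*Final step.* Return an index $i$ with the largest number of votes.

Let $T_0$ be the total number of votes. By (13), the sum $E$ of the expected scores over all steps satisfies

$$E\le-\eta(T-T_0)+9d\eta T_0\le10d\eta T_0-\eta T.$$

The final total weight is at most $We^{\sigma E}$. Also, $\ln(1+\sigma\varphi)\ge\sigma\varphi-16\sigma^2$. Comparing the weight of one guess with the total weight, we see that the accumulated score of every guess is at most

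$$E+16\sigma T+\frac{\ln W}\sigma\le10d\eta T_0-\frac{\eta T}2.\tag{16}$$

The empty guess has score zero, so $T_0>0$. The returned index $i$ has at least $T_0/d$ votes.

Suppose that $\operatorname{rk}_i(a-s)<k'$. By lemma 7, the accumulated score of $\mathcal G_i$ is at least $T_0/d$. By (16), it is at most $(d^2/2)\cdot10d\eta T_0=T_0/(2d)$. This contradiction shows that we have constructed a $k'$-oracle.

We next bound the work between calls. The guesses are not listed explicitly. For each pair of indices, the weights are constant on $O(T^2)$ regions of the square $\{0,\dots,M\}^2$. These regions are cut out by lines on which $\alpha$, $\beta$ or $\alpha-\beta$ is constant. Sums of affine functions over the integer points of such regions are given by elementary formulas. Hence the required probabilities and the values of $\Phi_\lambda$ can be computed exactly in $(d\log M)^{O(1)}$ bit operations.

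A function $\Phi$ on $\mathbb Z^d$ is called $L^\natural$-convex if $(u_0,u)\mapsto\Phi(u-u_0\mathbf 1)$ is submodular. Such a function can be minimised over a box of side $M$ in time polynomial in $d$, $\log M$ and the cost of its evaluation [20, section 10.3]. The function $\Phi_\lambda$ is $L^\natural$-convex, because

$$\max\{\alpha-u_j+u_0,\ \beta-u_l+u_0,\ 0\}=u_0+\max\{\alpha-u_j,\ \beta-u_l,\ -u_0\}.$$

Since $k'>6k/5$, after $O(\log d)$ levels we obtain a $k$-oracle with $k\ge d$. No coordinate has rank $d$ or more. Therefore the call of this oracle at $s=0$ must end in success.

At each level, $\Delta+\|s\|_\infty$ grows by a factor of at most three. This bounds the queries by $d^{O(1)}\Delta$. Each level multiplies the number of calls by $(d\log\Delta)^{O(1)}$, which gives the stated cost. The theorem is proved.

## Exact feasibility and regularisation

**Theorem 2** [exact feasibility]. *For problem (1) with integer data, there is a deterministic algorithm that decides whether $X\ne\varnothing$ in $N^{O(\log(m+1))}$ unit-cost operations, where $N=n+p+\lceil\log L\rceil+b$. If $X\ne\varnothing$, it also returns a point at distance less than $2^{-2^b}$ from $X$. No CQ is required.*

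P r o o f. Apply theorem 1 to the vector (12), with $d=2m+1$ and $\log\Delta=N^{O(1)}$. Use lemma 6 as the 1-oracle, announcing success when it finds a decisive point $\tilde x$. All queries lie in the range allowed by that lemma. Hence $\tilde x$ is found within the stated number of operations.

The test (5) consists of rational inequalities and decides feasibility. If it is passed, (2) bounds the distance to $X$. The theorem is proved.

**Theorem 3** [regularisation]. *Let problem (1) have integer data and $X\ne\varnothing$. In $N^{O(\log(m+1))}$ unit-cost operations one can:*

*1) find $\dim R_i$ for all $i$, and thus decide whether the Slater condition holds;*

*2) compute a basis of $R_{im}$ with error at most $2^{-2^b}$ in each entry;*

*3) decide whether the optimal value is finite, and whether it is less than, equal to, or greater than a given rational number of bit length at most $L$.*

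P r o o f. A strict affine inequality $\phi(x)>0$ is expressed by the block $\begin{pmatrix}\phi(x)&1\\1&x_{n+1}\end{pmatrix}\succeq0$ with a new variable $x_{n+1}$. The condition $\mathcal A_i(x)\succ0$ means that $\mathcal A_i(x)-x_{n+2}I\succeq0$ for some $x_{n+2}>0$. So theorem 2 decides whether each of the conditions $f_i>0$, $g_i>0$ and $\mathcal A_i\succ0$ holds somewhere on $X$.

Recall that $R_i=\ker\mathcal A_i(\bar x)$ for any $\bar x$ in the relative interior of $X$. There are three cases.

- If $\mathcal A_i\succ0$ somewhere on $X$, then $R_i=\{0\}$.
- If $f_i\equiv0$ on $X$, then also $z_i\equiv0$. The subspace $R_i$ is the whole space if $g_i\equiv0$. Otherwise it consists of the vectors with last component zero.
- In the remaining case, $\ker\mathcal A_i(x)$ is a line for every $x\in X$ with $f_i(x)>0$. It contains $R_i\ne\{0\}$. Hence $R_i$ is spanned by $(-z_i(x)/f_i(x),\,1)$ for any such $x$.

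This proves statement 1. Only the third case requires approximation. Apply theorem 2 to the system with the block expressing $f_i>0$. The returned point has norm at most $3R$, where $R$ now refers to this system and does not depend on the accuracy. A feasible point within distance one of it has $x_{n+1}\le4R$, and so $f_i\ge1/(4R)$. An accuracy parameter of size $N^{O(1)}$ therefore gives $z_i/f_i$ with the required error. This proves statement 2.

Let $v^*$ be the optimal value and $v$ the given number. By proposition 1, we can choose $B$ such that, if $v^*$ is finite, then $|v^*|<B$ and either $v^*=v$ or $|v^*-v|>1/B$. Test feasibility with each of the additional constraints

$$c^\top x\le-B,\qquad c^\top x\le v-1/B,\qquad c^\top x\le v+1/B.$$

The three answers give statement 3. After clearing denominators, the coefficients have bit length $2^{N^{O(1)}}$, and only the logarithm of this length enters theorem 2. The theorem is proved.

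The subspace $R_{im}$ determines the regularised problem and the implicit strong dual of [1]. The approximation in statement 2 cannot be avoided in rational arithmetic. For example, the constraints

$$\begin{pmatrix}1&x\\x&2\end{pmatrix}\succeq0,\qquad\begin{pmatrix}x&2\\2&2x\end{pmatrix}\succeq0$$

force $x=\sqrt2$, and $R_1$ is spanned by $(-\sqrt2,1)$.

Finally, we pass to the Turing model. The problem PosSLP asks whether the integer computed from 1 by a given sequence of additions, subtractions and multiplications is positive [9].

**Corollary 1.** *Feasibility of problem (1) with total binary length $S$ can be decided by a deterministic Turing machine in time $S^{O(\log(m+1))}$, using PosSLP queries of length $S^{O(1)}$. Conversely, PosSLP reduces to this feasibility problem in polynomial time. Hence exact SOCP feasibility is decidable in quasi-polynomial time if and only if PosSLP is.*

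P r o o f. The search in theorem 1 uses ordinary bit operations. Each call of lemma 6 starts from the input data and an integer vector of polynomial length, and performs polynomially many operations. As in [9], represent every number in such a call, and in the test (5), by circuits for its numerator and denominator. Each comparison then becomes a PosSLP query of polynomial length.

The converse is essentially contained in [8]. There PosSLP is reduced to testing $v_1\ge v_2$, where $v_1,v_2$ are the values of circuits with the operations $x+y$ and $x^2/2$. Each value is the minimum of the last variable subject to constraints of the forms $x_i\ge x_j+x_l$ and $2x_i\ge x_j^2$, with the constant 1 substituted for $x_0$.

These problems have blocks of order at most two and satisfy the Slater condition. Their Lagrangian duals have the same block orders and attain the same values. So $v_1\ge v_2$ if and only if some dual feasible value of the first problem is at least some primal feasible value of the second. This is a system of the form (1).

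Every arrow constraint is a rotated second-order cone constraint, which gives the last assertion. The corollary is proved.

## Conclusion

For SDP problems with arrow blocks and integer data, exact feasibility and the dimensions of the subspaces of immobile indices can be determined in quasi-polynomially many arithmetic operations, without any CQ. In the Turing model, the remaining difficulty of exact SOCP is, up to quasi-polynomial time, that of finding the sign of an arithmetic circuit.

The intermediate numbers may be very long, so no unconditional quasi-polynomial bound on bit complexity is claimed. Arbitrary blocks of order three or more are also not covered, since lemma 2 uses the fact that fixing scalar weights leaves a quadratic function of $x$. Theorem 1 does not use the arrow structure. It applies to any class of problems for which an analogue of lemma 6 can be proved.
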